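# Optimal Constants for Entailments in Guarded Quantitative Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative separation logic (QSL) expresses probabilities and expected costs of probabilistic pointer programs. The known procedure for checking QSL entailments needs formulae with finitely many values. This rules out list lengths, logarithmic running times, and probabilities such as $p^{\mathsf{size}}$. Once products of sizes are admitted, exact entailment is undecidable.

We show that the optimal constant in such an entailment is nevertheless computable. We work over inductive predicates of bounded treewidth, in a fragment whose antecedents, quantifiers and magic wands are guarded. For *weights*, which combine polynomial, exponential and logarithmic terms without subtraction, we compute the least $\lambda$ with $f\models\lambda\cdot g$. For *costs*, which combine linear, logarithmic and bounded terms and allow subtraction, we compute the least $d$ with $f\models g+d$. In both cases we decide whether the constant is finite and approximate it to any precision. Such an algorithm exists for every fixed finite set of rational bases. Its core is a theorem on arithmetic: arbitrarily nested suprema and infima over the natural numbers, of expressions with irrational scalars and logarithms, have computable values. As an application, we compute nearly optimal expected-runtime invariants for pointer loops from any linear template of costs that has a valid instance.

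## 1 Introduction

*Quantitative separation logic* [2] extends separation logic to probabilistic programs. Its formulae denote *expectations*, which map program states to $[0,\infty]$. A proof about a program ends in entailments $f\models g$, which assert that $f$ is pointwise at most $g$.

*Entailment checking* for QSL was first studied by Batz et al. [1]. Every formula of their fragment takes finitely many values, so an entailment splits into one classical entailment per value. Invariants of loops over data structures, however, usually depend on the size of the structure. Case studies in [2] involve the length of a list, the logarithm of the size of a tree, and a probability that decays exponentially with that size. None of these has finite range.

*Arithmetic* is the main obstacle to going further. Products of sizes encode Hilbert's tenth problem. Presburger arithmetic with a logarithm has an undecidable existential fragment [4]. Comparing $p^m$ with $q^n$ is a linear comparison whose slope is usually irrational, and Presburger arithmetic with irrational scalars is in general undecidable [10, 11]. Moreover, separating conjunctions and magic wands are suprema and infima, so quantifier alternation cannot be avoided.

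This paper shows that, for a large fragment of QSL, these obstacles affect only *ties*. One cannot always tell whether the best constant in $f\models\lambda\cdot g$ is exactly $1$. One can always tell whether it is finite, and compute it to any precision. For expected runtimes little is lost, because a small error in an invariant is repaired by scaling the invariant by $1+\varepsilon$.

*Contributions.*

- We compute optimal multiplicative and additive constants for entailments between formulae with infinite range (Theorem 3). This also decides exact entailment between linear size expectations with rational coefficients (Corollary 1).
- We prove that closed expressions built from addition, scalars, maximum, logarithm, Presburger case distinctions, and suprema over $\mathbb N$ have computable values (Theorem 2).
- We check expected-runtime invariants up to a factor $1+\varepsilon$. For linear templates with a valid instance, we synthesize coefficients that are optimal up to $\varepsilon$ among all real coefficients (Theorems 5 and 6).
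- We show that the problem becomes unsolvable if we ask for exact answers, exchange the two notions of error, or admit unrestricted quantifiers (Theorem 4).

*Scope.* The antecedent must be guarded by a predicate of bounded treewidth. Quantifiers range over the contents of a cell, and magic wands are guarded. Programs have no pointer arithmetic. Scalars come from a fixed field of reals with computable arithmetic and order. The logarithms of finitely many rational bases always generate such a field, but to write down the algorithm one must know the algebraic relations among them. We prove no complexity bound.

*Outline.* Section 2 defines the logic, and Section 3 shows how its entailments arise from programs. Section 4 proves the main theorem and Section 5 marks its limits. Section 6 treats runtime invariants. Sections 7 and 8 discuss related work and conclude. Three longer proofs are in the appendix.

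## 2 Guarded Quantitative Separation Logic

### 2.1 Program States

Fix a record size $k\ge1$. A *value* is the null value $0$ or one of countably infinitely many *locations*. A *state* $(s,h)$ consists of a stack $s$, which maps variables to values, and a heap $h$, which maps finitely many *allocated* locations to $k$-tuples of values. We write $h\star h'$ for the union of heaps with disjoint domains and $h|_H$ for the restriction of $h$ to $H$.

Throughout, $V$ is a finite set of variables. We treat $0$ as a variable with a fixed value that belongs to every $V$. The values in $s(V)$ are called *named*.

A state determines a finite structure $\mathfrak S_V(s,h)$. Its elements are the named values, the allocated locations and the stored values. It has a binary relation for each field and a constant for each variable in $V$. Formulae of monadic second-order logic (MSO) *over $V$* are evaluated in this structure. For an MSO formula $\mu(z)$, the *count* $\#\mu$ is the number of elements that satisfy it.

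### 2.2 Shapes and Measures

**Definition 1.** A state is *$V$-anchored* if every allocated location is reachable from a named value, and every stored value is allocated or named. A *shape* $\psi$ is an MSO sentence over some set $V$, given with a number $\tau$, such that all models of $\psi$ are $V$-anchored and have treewidth at most $\tau$. △

The models of a shape remain anchored when $V$ grows. The predicates $\mathbf{emp}$ and $x\mapsto\vec y$ are shapes. Shapes are closed under disjunction, separating conjunction, and conjunction with MSO sentences.

User-defined inductive predicates in the bounded-treewidth fragment of [13] are also shapes. There, each rule allocates exactly its first parameter (progress), the allocated cell points to the roots of all recursive calls (connectivity), and every existential variable is eventually allocated (establishment). An MSO definition and a treewidth bound are computable [13], and the last two conditions make all models anchored. Examples are singly and doubly linked lists, trees, and trees with linked leaves.

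A *measure* $t$ is either $\mathsf{size}$, the number of allocated locations, or a term $\#_\psi\mu$. The latter equals $\#\mu$ on the models of the shape $\psi$ and $0$ elsewhere. Examples are the length of a list, the number of leaves of a tree, the depth of a node, and the size of a subtree.

### 2.3 Costs and Weights

Fix an *effective field* $K$, that is, a subfield of $\mathbb R$ whose elements are coded so that arithmetic and order are computable.

Every field generated by finitely many computable reals is effective. Indeed, the polynomial relations among the generators form a finitely generated ideal, which gives a zero test, and the sign of a nonzero element is found by approximation. So $K$ may contain $\ln\beta$ for any finite set of positive rationals $\beta$. For $\mathbb Q(\ln2)$ the ideal is zero. Schanuel's conjecture predicts the same for the logarithms of any set of primes, but we do not use it.

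**Definition 2.** *Tests* $b$, *costs* $c$ and *weights* $w$ are generated by
$$
\begin{aligned}
b&\;\to\;[\psi]\mid[\pi]\mid[\varphi(t_1,\dots,t_m)]\mid[w>0]\mid[w=0],\\
c&\;\to\; b\mid t\mid c\mathbin{\dot-}c\mid\ln(1+w)\mid\min(1,w)\mid b\circ c\mid\min(1,c)\circ\min(1,c),\\
w&\;\to\; b\mid t\mid 1+c\mid\exp(c)\mid w^\kappa\mid 1/w\mid w\circ w.
\end{aligned}
$$
Here $\psi$ is a shape, $\pi$ a Boolean combination of equalities between variables, $\varphi$ a Presburger formula, $\kappa\in K_{>0}$, and $\circ\in\{\cdot,\star\}$. In addition, each of the two *sorts*, costs and weights, is closed under
$$
\kappa\cdot f,\quad f+g,\quad\max(f,g),\quad\min(f,g),\quad \mathsf S\vec y\colon[x\mapsto\vec y]\star f,\quad[\psi]\cdot([\psi']\mathbin{-\!\!\star}f),
$$
where $\psi,\psi'$ are shapes and $x,y_1,\dots,y_k$ are distinct variables. △

Brackets denote indicator functions, $\dot-$ is subtraction truncated at $0$, and $\mathsf S\vec y$ is the supremum over all values of $\vec y$. As in [2],
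$$
\begin{aligned}
(f\star g)(s,h)&=\max\{f(s,h_1)\cdot g(s,h_2)\mid h=h_1\star h_2\},\\
([\psi']\mathbin{-\!\!\star}f)(s,h)&=\inf\{f(s,h\star h')\mid h'\text{ disjoint from }h,\ (s,h')\models\psi'\}.
\end{aligned}
$$
We use the conventions $\inf\emptyset=\infty$, $0\cdot\infty=0$, $\infty\mathbin{\dot-}\infty=0$, $1/0=\infty$ and $1/\infty=0$.

**Example 1.** Weights include polynomials in measures with nonnegative coefficients, and the powers $\beta^t$ with $\ln\beta\in K$. Costs include $t$, $\ln(1+t)$, and $p^t$ for $0<p<1$ with $\ln p\in K$. On costs bounded by $1$, all connectives of [1] other than quantifiers and wands are available without restriction. △

**Definition 3.** The *additive* and *multiplicative error* of the entailment $[\psi]\cdot f\models g$ are
$$
\delta_\psi(f,g)=\inf\{d\ge0\mid[\psi]\cdot f\models g+d\},\qquad
\rho_\psi(f,g)=\inf\{\lambda>0\mid[\psi]\cdot f\models\lambda\cdot g\}.\quad\triangle
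$$

The entailment holds iff $\delta_\psi(f,g)=0$, and also iff $\rho_\psi(f,g)\le1$. Our problem is to compute $\delta$ for costs and $\rho$ for weights.

## 3 Entailments in the Analysis of Pointer Programs

### 3.1 Programs and Preexpectations

We use the language hpGCL [2] with records and without arithmetic. Atomic statements copy a variable, read or write a field, allocate a cell, or free a cell. They are combined by sequencing, conditionals with guards $\pi$, loops, and probabilistic choices $\{C_1\}\,[p]\,\{C_2\}$ with rational $p$. Allocation may choose any unallocated location. Accessing or freeing an unallocated cell is a *fault*.

Let $C$ be loop-free. Then $\mathsf{wp}[C](f)$ is the least expected final value of $f$ over all choices of locations, where a fault counts as $0$. On expectations bounded by $1$, this is the transformer used in [1]. Dually, $\overline{\mathsf{wp}}[C](f)$ is the greatest expected final value, where a fault counts as $\infty$.

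We extend Definition 2 by admitting
$$[\psi]\cdot\mathsf{wp}[C](f)\qquad\text{and}\qquad[\psi]\cdot\overline{\mathsf{wp}}[C](f)$$
as formulae of the same sort as $f$. Upper and lower bounds for loop-free programs are thus instances of Definition 3.

Now consider a loop $\mathtt{while}\,(B)\,\{C\}$ with a loop-free body. It *preserves* a shape $\psi$ if $[\psi]\cdot[B]\models\mathsf{wp}[C]([\psi])$. Given such a shape, an expectation $I$ is a *runtime invariant* if
$$[\psi]\cdot[B]\cdot\bigl(1+\overline{\mathsf{wp}}[C](I)\bigr)\models I.\tag{1}$$
By the induction rule for expected runtimes [14], $I$ then bounds the expected number of iterations from every model of $\psi$.

### 3.2 Random Descent

The following loop walks down a binary tree with a coin of bias $0<p<1$. For $p=1/2$ it is the walk behind the analysis of randomized meldable heaps.
$$\mathtt{while}\,(x\neq0)\,\bigl\{\ \{x:=x.\mathit{left}\}\ [p]\ \{x:=x.\mathit{right}\}\ \bigr\}$$
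Let $\psi$ say that the heap is a tree with root $y$ and that $x$ is one of its nodes or $0$. Let $t$ count the nodes in the subtree at $x$. For $I=a\cdot\ln(1+t)$, condition (1) becomes
$$1+ap\ln(1+l)+a(1-p)\ln(1+r)\le a\ln(2+l+r)\quad\text{for all }l,r\in\mathbb N.\tag{2}$$
By Gibbs' inequality, the least valid $a$ is the reciprocal of the entropy $-p\ln p-(1-p)\ln(1-p)$. Section 6 approximates this coefficient automatically.

Weights arise here as well. The probability that a descent from the root visits a given node is $p^{t_1}\cdot(1-p)^{t_2}$, where the measures $t_1,t_2$ count the left and right turns on the path to it.

## 4 Computing Optimal Constants

### 4.1 Idea and Key Observations

The method of [1] lists the values of a formula and expresses each level set. We instead reduce an entire entailment to one real number.

*Observation 1.* The value of a formula depends only on finitely many counts, and the possible vectors of counts form a Presburger set. The error of an entailment is therefore given by a closed arithmetic expression. For random descent, the additive error is the supremum over $l,r$ of the truncated difference of the two sides of (2).

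*Observation 2.* These expressions never test two real values for equality or order. They can therefore be evaluated in a nonstandard model of the reals *modulo infinitesimals*. We show that all sufficiently saturated models of a few simple axioms agree on the result. Every true strict bound on the value is then provable from these axioms, and proof search computes the value.

### 4.2 Tame Expressions

Let $\operatorname{lg}x=\ln\max(1,x)$ and $\operatorname{ex}x=\exp\min(0,x)$. Both functions are 1-Lipschitz.

**Definition 4.** *Tame expressions*, in variables $n$ ranging over $\mathbb N$, are generated by
$$e\;\to\; n\mid\kappa\mid\pm\infty\mid e+e\mid\kappa e\mid\max(e,e)\mid\operatorname{lg}e\mid\operatorname{ex}e\mid\textstyle\sup_n e\mid\mathbf{if}\ \theta\ \mathbf{then}\ e\ \mathbf{else}\ e.$$
Here $\kappa\in K$ may be negative, and $\theta$ is a Presburger formula in the variables or a test $e=\infty$ or $e=-\infty$. Values lie in $[-\infty,\infty]$. Sums, scalar multiples, $\operatorname{lg}$ and $\operatorname{ex}$ return $0$ on infinite arguments. △

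The tests implement any other convention for infinite arguments. Minima, infima and absolute values are definable. For example, $\sup_n\inf_m|n\ln2-m\ln3|$ is tame if $\ln2,\ln3\in K$, and its value is $\frac12\ln3$.

A *cost function* is a nonnegative function given by a tame expression. A *weight function* has the form $\exp(e)$ with $e$ tame, where $\exp(-\infty)=0$.

**Lemma 1.** *Both classes contain the Presburger-definable functions into $\mathbb N$. Both are effectively closed under Presburger case distinctions, substitution of Presburger-definable functions, and suprema and infima over Presburger-definable families. Each pointwise operation of Definition 2 maps functions of its argument sorts to a function of its result sort. Here tests count as $\{0,1\}$-valued weights.*

*Proof.* Restricted suprema and infima, and hence substitutions, are obtained by combining $\sup$ with a case distinction. The logarithm of a natural number $n$ is $-\infty$ if $n=0$ and $\operatorname{lg}n$ otherwise. For $\kappa>0$ we have $\ln\kappa=\operatorname{lg}\kappa-\operatorname{lg}(1/\kappa)$.

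Products, powers and reciprocals of weights are linear operations on their logarithms. A weight is $0$ iff its logarithm is $-\infty$, which handles tests and products with tests. Furthermore, $\ln(1+c)=\operatorname{lg}(1+c)$ and $\min(1,w)=\operatorname{ex}(\ln w)$. Sums of weights, and the cost $\ln(1+w)$, use
$$\ln(\exp x+\exp y)=\max(x,y)+\operatorname{lg}\bigl(1+\operatorname{ex}(-|x-y|)\bigr).$$
Products of bounded costs use, for $x,y\in[0,1]$,
$$xy=4\operatorname{ex}\bigl(\operatorname{lg}(1+x)+\operatorname{lg}(1+y)-\operatorname{lg}4\bigr)-1-x-y.$$
The remaining operations are immediate. ∎

### 4.3 From Formulae to Tame Expressions

**Theorem 1.** *Given a shape $\psi$ and formulae $f_1,\dots,f_r$, one can compute a Presburger set $P\subseteq\mathbb N^m$ and functions $G_i$ of the sort of $f_i$ such that*
$$\{(f_1(s,h),\dots,f_r(s,h))\mid(s,h)\models\psi\}=\{(G_1(\vec n),\dots,G_r(\vec n))\mid\vec n\in P\}.$$

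*Proof.* By induction on the formulae; see Appendix A. ∎

The main point is that a heap has only boundedly many anchored subheaps. A separating conjunction ranges over all subheaps, but a formula sees only how many cells a subheap takes from each of finitely many definable regions.

### 4.4 Evaluating Tame Expressions

**Theorem 2.** *For every effective field $K$ there is an algorithm that, given a closed tame expression, decides whether its value is $-\infty$, $\infty$ or real, and approximates a real value to any given precision.*

Let $T$ be the following first-order theory. Its language consists of the ordered-ring symbols, a function $\exp$, a predicate $Z$, and a constant for each element of $K$.

1. The axioms of ordered fields, and all true quantifier-free ordered-ring sentences about $K$.
2. $\exp$ is an increasing bijection onto the positive elements, with $\exp(x+y)=\exp x\cdot\exp y$ and $\exp x\ge1+x$.
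3. $Z$ is an additive subgroup that contains $1$ and meets every interval $[x,x+1)$ exactly once.
4. Every nonempty set that is definable with parameters and bounded above has a least upper bound.

The theory is recursively axiomatized and true in $\mathbb R$. In a model $M$ of $T$, let variables range over the nonnegative elements of $Z$. By axiom 4, every tame expression $e$ then denotes a function $e^M$ into $M\cup\{\pm\infty\}$. This function is defined by first-order formulae that can be computed from $e$ and do not depend on $M$.

*Working modulo infinitesimals.* Let $\mathfrak c=|\mathbb R|$, and let $M$ be a $\mathfrak c^+$-saturated model of $T$. Let $\hat M$ be the quotient of $(M,+)$ by the infinitesimals, and write $\hat x$ for the class of $x$. This is an ordered $K$-vector space. By saturation, the classes of elements bounded by standard integers form a convex copy of $\mathbb R$.

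We call $a\in\hat M$ *large* if $a>\mathbb R$. We write $a\preceq b$ if $|a|\le n|b|$ for some $n\in\mathbb N$. We write $a\asymp b$ if $a\preceq b\preceq a$, and $a\ll b$ if $b\not\preceq a$.

Axiom 2 makes $\operatorname{lg}$ and $\operatorname{ex}$ 1-Lipschitz in $M$, so they induce maps on $\hat M$. For standard $n>|x|$ it also gives
$$(1+x/n)^n\le\exp x\le(1-x/n)^{-n}.$$
Hence the induced maps are the usual ones on $\mathbb R$. For large $a$ we have $\operatorname{ex}a=1$ and $\operatorname{ex}(-a)=0$.

Taking the standard part of the fractional part defines a homomorphism $\chi\colon\hat M\to\mathbb R/\mathbb Z$. Its kernel consists of the classes that contain an element of $Z$. That element is unique, and we identify it with its class. The *character* of $b\in\hat M$ is the homomorphism $\chi_b\colon K\to\mathbb R/\mathbb Z$ with $\chi_b(\kappa)=\chi(\kappa b)$.

We need four facts.

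- **(L1)** $\operatorname{lg}$ is monotone and maps the large elements onto themselves. For large $a$ we have $\operatorname{lg}a\ll a$.
- **(L2)** Large $a,b$ satisfy $a\asymp b$ iff $\operatorname{lg}a-\operatorname{lg}b\in\mathbb R$. In that case the difference is $\ln\sup\{q\in\mathbb Q\mid qb<a\}$.
- **(L3)** Let $b\in\hat M$, and let $\eta\colon K\to\mathbb R/\mathbb Z$ be additive. On any finite subset of $K$, the characters $\chi_{b+r}$ with $r\in\mathbb R$ approximate $\eta$ arbitrarily well.
- **(L4)** For every large $v$ and every such $\eta$, there is a large $b$ with $\operatorname{lg}b=v$ and $\chi_b=\eta$.

(L1) follows from axiom 2, which gives $\ln x\le2\sqrt x$. (L2) follows from $\ln x-\ln y=\ln(x/y)$. For (L3), take a basis $\kappa_1,\dots,\kappa_n$ of the additive group generated by the finite subset. By Kronecker's theorem, the points $(\kappa_1r,\dots,\kappa_nr)$ are dense in $(\mathbb R/\mathbb Z)^n$. For (L4), choose a preimage of $v$ by (L1). Real shifts do not change its logarithm, by (L2), so (L3) and saturation yield $b$.

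**Definition 5.** Let $M,M'$ be $\mathfrak c^+$-saturated models of $T$. A *partial isomorphism* is a $K$-linear order isomorphism $\sigma\colon A\to A'$ between subspaces of $\hat M$ and $\hat M'$ with the following properties. Both subspaces have cardinality $\mathfrak c$, contain $\mathbb R$, and are closed under $\operatorname{lg}$. The map $\sigma$ fixes $\mathbb R$ pointwise, commutes with $\operatorname{lg}$, and preserves $\chi$. △

The identity on $\mathbb R$ is a partial isomorphism. Every partial isomorphism commutes with $\operatorname{ex}$ and preserves membership in $Z$ in both directions.

**Lemma 2.** *Every partial isomorphism extends to one whose domain contains a given $b\in\hat M$. By symmetry, the same holds for its range and a given element of $\hat M'$.*

*Proof.* We follow the iterated logarithms of $b$; see Appendix B. ∎

**Lemma 3.** *Let $e$ be tame, $\sigma$ a partial isomorphism, and $\vec n$ a tuple of nonnegative integers of $M$ in its domain. Put $v=e^M(\vec n)$ and $v'=e^{M'}(\sigma\vec n)$. If one of $v,v'$ is $\pm\infty$, then $v=v'$. Otherwise $\sigma\hat v=\hat v'$, provided that $\hat v$ is in the domain of $\sigma$.*

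*Proof.* First, $\sigma$ preserves Presburger formulae. For linear inequalities this is clear, and quantifiers are handled by Lemma 2.

We now use induction on $e$, for all $\sigma$ at once. For every operation except $\sup$, extend $\sigma$ by Lemma 2 to those values of the immediate subexpressions that lie in $M$. The claim then follows from the induction hypothesis and Definition 5.

Let $e=\sup_m e_0$. By Lemma 2 and the induction hypothesis, $e_0$ is constantly $-\infty$ on one side iff it is so on the other, and it attains $\infty$ on one side iff it does so on the other. Suppose that $v\in M$, and extend $\sigma$ to $\hat v$ if necessary.

For any nonnegative integer $m'$ of $M'$, extend $\sigma$ so that $m'=\sigma m$ for some $m$. Unless the value $e_0^M(\vec n,m)$ is $-\infty$, extend it further to this value. The induction hypothesis shows that the class of $e_0^{M'}(\sigma\vec n,m')$ is at most $\sigma\hat v$. Hence $v'\in M'$, and $\hat v'\le\sigma\hat v+\varepsilon$ for every rational $\varepsilon>0$.

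Conversely, some $m$ satisfies $e_0^M(\vec n,m)>v-\varepsilon$. Extending $\sigma$ to $m$ and this value gives $\hat v'\ge\sigma\hat v-\varepsilon$. Thus $\hat v'=\sigma\hat v$. By symmetry, $v'\in M'$ implies $v\in M$, which settles the remaining case. ∎

*Proof of Theorem 2.* Let $e$ be closed. Let $M$ be a $\mathfrak c^+$-saturated elementary extension of the real model, and let $M'$ be any $\mathfrak c^+$-saturated model of $T$. Apply Lemma 3 to the identity on $\mathbb R$. If the true value of $e$ is $\pm\infty$, then $e$ has the same value in $M'$. Otherwise its value in $M'$ is infinitesimally close to the true one.

Every model of $T$ has a $\mathfrak c^+$-saturated elementary extension. By the completeness theorem, $T$ therefore proves every true sentence of the form $e=\infty$, $e=-\infty$, or $q<e<q'$ with $q,q'$ rational. It proves no false one. The algorithm enumerates proofs until it finds a sentence of one of the first two forms, or one of the third form with $q'-q$ small enough. ∎

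Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** *Fix an effective field $K$. There is an algorithm that, given a shape $\psi$ and formulae $f,g$ of the same sort, does the following.*

1. *For costs, it decides whether $\delta_\psi(f,g)$ is finite and, if so, approximates it to any given precision.*
2. *For weights, it decides whether $\rho_\psi(f,g)$ is $0$, $\infty$ or neither and, in the last case, approximates it to any given precision.*

*Proof.* Take $P,G_f,G_g$ from Theorem 1. For costs, $\delta_\psi(f,g)$ is the supremum of $G_f\mathbin{\dot-}G_g$ over $P$, or $0$ if $P$ is empty. For weights, $\ln\rho_\psi(f,g)$ is the supremum of $\ln G_f-\ln G_g$ over those points of $P$ where $G_f\ne0$ and $G_g\neq\infty$. Both quantities are closed tame expressions, so Theorem 2 applies. ∎

Call a cost *linear* if, outside its tests, all scalars are rational and the productions $\ln(1+w)$ and $\min(1,w)$ do not occur.

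**Corollary 1.** *For weights $f,g$, it is decidable whether $f=O(g)$ on the models of a shape, in the sense that $[\psi]\cdot f\models\lambda\cdot g$ for some $\lambda$. For linear costs $f,g$, the exact entailment $[\psi]\cdot f\models g$ is decidable.*

*Proof.* The first claim asks whether $\rho_\psi(f,g)<\infty$. For the second, induction on the formulae yields a computable integer $D$ such that all values of $f$ and $g$ lie in $\frac1D\mathbb N\cup\{\infty\}$. The same then holds for $\delta_\psi(f,g)$, so precision $1/(3D)$ suffices. ∎

In particular, it is decidable whether a loop preserves a shape.

## 5 Limits

**Theorem 4.** *The following hold already for $K=\mathbb Q$ and $k=2$.*

1. *The exact entailment $[\psi]\cdot f\models g$ is $\Pi^0_1$-complete, both for costs and for weights.*
2. *No algorithm distinguishes $\delta_\psi=0$ from $\delta_\psi\ge1$ for weights, or $\rho_\psi=0$ from $\rho_\psi=\infty$ for costs.*
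3. *If one unrestricted quantifier $\mathsf Sy$ is admitted, entailment between $\{0,1\}$-valued formulae is undecidable. Neither error can then be approximated.*

*Proof.* Let $\psi$ describe $m$ disjoint null-terminated lists with lengths $t_1,\dots,t_m$. Given an integer polynomial $D$, write $D^2-1=Q-R$, where $Q$ and $R$ have nonnegative coefficients. Then $D$ has no root in $\mathbb N^m$ iff $[\psi]\cdot R(\vec t\,)\models Q(\vec t\,)$. This is in turn equivalent to
$$[\psi]\cdot\ln(1+R(\vec t\,))\models\ln(1+Q(\vec t\,)).$$
Hardness in (1) follows from Matiyasevich's theorem [19]. By Theorem 3, failure of an entailment is semidecidable, which gives membership in $\Pi_1^0$.

For (2), the additive error of the first entailment is $0$ or at least $1$. The multiplicative error of the cost $\ln(1+R)\mathbin{\dot-}\ln(1+Q)$ against the cost $0$ is $0$ or $\infty$. In both cases the first alternative holds iff $D$ has no root.

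For (3), consider lists in which a cell is either *marked*, by pointing to itself in its second field, or has $0$ there. The numbers of unmarked cells directly before each mark form a sequence. Let $\psi$ say that the list ends in a mark and that the number of marks is a multiple of three. We read the triples as configurations of a two-counter machine.

A test $b_0$ says that the first triple is initial and the last is halting. Another test $b(y)$ says that the cell $y$ starts a triple followed by a triple that is not its successor. This is possible because the six numbers involved are measures. Then $[\psi]\cdot b_0\models\mathsf Sy\colon b(y)$ iff the machine does not halt. ∎

Item (2) explains the two sorts. We can neither add general products to costs nor add subtraction to weights.

## 6 Application: Checking and Synthesizing Runtime Invariants

Throughout this section, the input contains a loop with a loop-free body and a shape $\psi$ that the loop preserves. The field $K$ is fixed as before.

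**Theorem 5.** *Given a cost $I$ and a rational $\varepsilon>0$, an algorithm returns one of the following answers, and its answer is correct: "$I$ is not a runtime invariant" or "$(1+\varepsilon)I$ is a runtime invariant".*

*Proof.* Let $\delta$ be the additive error of (1). By Theorem 3, we can confirm at least one of $\delta>0$ and $\delta<\varepsilon/(1+\varepsilon)$. In the first case $I$ is not an invariant. In the second case we have, on the models of $\psi\wedge B$,
$$(1+\varepsilon)I\ \ge\ (1+\varepsilon)(1-\delta)+\overline{\mathsf{wp}}[C]\bigl((1+\varepsilon)I\bigr)\ \ge\ 1+\overline{\mathsf{wp}}[C]\bigl((1+\varepsilon)I\bigr).\qquad∎$$

We now turn to templates $I_a=\sum_ja_jc_j$ with unknown real coefficients. Rounding a valid coefficient vector can destroy the invariant, because the $c_j$ are unbounded. The next lemma shows that a suitable rounding into $K$ always exists.

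**Lemma 4.** *Let $S\subseteq\mathbb R^m$ be the image of a Presburger set under a tuple of tame expressions, and let*
$$F=\{a\in\mathbb R_{\ge0}^m\mid a\cdot v\ge1\text{ for all }v\in S\}.$$
*Then $F\cap K^m$ is dense in $F$.*

*Proof.* We apply Lemma 3 to a suitable partial isomorphism; see Appendix C. ∎

**Theorem 6.** *Let $c_1,\dots,c_m$ be costs that are finite on the models of $\psi$. Suppose that $I_a$ is a runtime invariant for some $a\in\mathbb R_{\ge0}^m$, and let $\mathrm{OPT}$ be the infimum of $\sum_ja_j$ over all such $a$. Given a rational $\varepsilon>0$, one can compute $a\in K_{\ge0}^m$ such that $I_a$ is a runtime invariant and $\sum_ja_j\le\mathrm{OPT}+\varepsilon$.*

*Proof.* By the last case of Appendix A, $\overline{\mathsf{wp}}[C]$ is, on the models of $\psi\wedge B$, the maximum of finitely many expected-value operators $E_r$. These are linear, since no fault occurs. Let $S$ consist of the vectors $(c_j-E_r(c_j))_{j}$ for all $r$ and all models of $\psi\wedge B$. By Appendix A, $S$ has the form required by Lemma 4. Moreover, $I_a$ is a runtime invariant iff $a\in F$. We run two searches in parallel.

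*Upper bounds.* Apply Theorem 5 to all $I_a$ with $a\in K_{\ge0}^m$, with all rational precisions, and collect the certified invariants. For $a\in F$ the algorithm must give its second answer. By Lemma 4, the coefficient sums of the certified invariants therefore have infimum $\mathrm{OPT}$.

*Lower bounds.* Enumerate rationals $q$, finite subsets of $S$, and rational vectors $\tilde v\ge v$ approximating their elements $v$. These can be computed by Theorem 2. Test whether the rational linear system
$$a\ge0,\qquad\textstyle\sum_ja_j\le q,\qquad a\cdot\tilde v\ge1\ \text{ for all chosen }\tilde v$$
is infeasible. If it is, then $q\le\mathrm{OPT}$. Conversely, let $q<\mathrm{OPT}$. The open sets $\{a\mid a\cdot\tilde v<1\}$ then cover the compact set $\{a\ge0\mid\sum_ja_j\le q\}$. Finitely many of them suffice, so $q$ is eventually found.

Stop when an upper and a lower bound differ by at most $\varepsilon$. ∎

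Rescaling the $c_j$ yields any objective with positive rational weights. If the template has no valid instance, the procedure does not terminate. For random descent, with $K=\mathbb Q$ and the template $a\cdot\ln(1+t)$, it returns valid rational coefficients arbitrarily close to the reciprocal of the entropy.

## 7 Related Work

*Entailment in QSL.* The closest work is [1]. Its reduction is exact and allows arbitrary quantifiers and unguarded antecedents, so its fragment is not contained in ours. It requires finite range, and its decidable instance has no inductive predicates and excludes allocation. We know of no published algorithm for QSL entailments between formulae with infinite range.

*Inductive predicates and sizes.* Shapes are modelled on the fragment of Iosif, Rogalewicz and Šimáček [13]. Guarding the wand follows Matheja, Pagel and Zuleger [18], who also show that dropping guards leads to undecidability in the qualitative setting. Appendix A combines these ideas with the standard semilinearity and composition theorems for MSO [7, 17].

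*Comparing quantitative functions.* Chistikov et al. [5] show that, for general weighted automata, the big-O problem is undecidable and the best constant cannot be approximated. For finitely ambiguous automata and for bounded languages, they decide the big-O problem under Schanuel's conjecture. Their problem has a single outer supremum, whereas Theorem 2 allows arbitrary alternation. Colcombet and Daviaud [6] compare distance automata up to a factor $1+\varepsilon$. Gao, Avigad and Clarke [9] decide sentences over the reals up to a small perturbation, with bounded quantifiers.

*Invariants and cost analysis.* Template-based synthesis of linear invariants for heap-free probabilistic programs goes back to [15]. Logarithmic cost bounds for data structures are inferred automatically in [16, 22]. Those tools discharge logarithmic inequalities with a supplied collection of facts about logarithms. Theorems 5 and 6 need no such collection, but they do not cover the recursive sum-of-logarithms potentials used there.

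*Arithmetic and model theory.* Semenov [21] proved Presburger arithmetic with $2^n$ decidable, which covers the integer logarithm with rational scalars. Exact theories with the real logarithm or with non-quadratic irrational scalars are undecidable [4, 10, 11]. The proof of Theorem 2 borrows three ideas. The chain of iterated logarithms in Appendix B adapts the embedding arguments for exponential fields in [8, 20]. A circle-valued additive character appears in Hrushovski's decidability theorem for finite fields [12]. Approximating values by proof search is the usual decidability argument of continuous logic [3].

## 8 Discussion and Conclusion

In guarded QSL, the optimal additive constant between costs and the optimal multiplicative constant between weights are computable, although exact entailment is undecidable. This suffices to check expected-runtime invariants, and to optimize linear templates, with arbitrarily small loss.

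The algorithm is a proof search, and we do not propose it for implementation. A direct elimination procedure with complexity bounds is the natural next step. Another question is which further recursive expectations can be added. Arbitrary ones cannot, by [5], but tree heights and sum-of-logarithms potentials remain to be studied.

## Appendix

### A Proof of Theorem 1

We use three standard results on MSO, all of which are effective [7, 17].

- **Semilinearity.** Given MSO formulae $\mu_1,\dots,\mu_m$, an MSO sentence and a number $\tau$, the vectors $(\#\mu_1,\dots,\#\mu_m)$ attained on the finite models of the sentence with treewidth at most $\tau$ form a Presburger set.
- **Translation.** Suppose that a structure arises from another by adding a fixed number of elements, restricting to an MSO-definable subset, and redefining relations and constants in MSO. Then MSO formulae about the new structure translate into MSO formulae about the old one.
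- **Composition.** Given $\mu_1,\dots,\mu_m$ over $V$, there are sentences $\theta_1,\dots,\theta_q$ that partition all structures, and formulae $\mu_i^j$, with the following property. Let two structures interpret $V$ alike and share exactly their named elements, and let one of them satisfy $\theta_j$. Then an element of the other satisfies $\mu_i$ in their union iff it satisfies $\mu_i^j$ in that other structure.

A *normal form* of $f$ over $V$ consists of MSO formulae defining sets $D_1,\dots,D_m$ in $\mathfrak S_V(s,h)$ and a function $G$ of the sort of $f$, such that
$$f(s,h|_H)=G\bigl(|D_1|,\dots,|D_m|,\ |D_1\cap H|,\dots,|D_m\cap H|\bigr)\tag{3}$$
for all states $(s,h)$ and all $H\subseteq\operatorname{dom}h$. The sets $D_i$ do not depend on $H$.

We compute a normal form for every formula $f$ and every $V$ containing its free variables. Taking $H=\operatorname{dom}h$ then expresses $f$ as a function of counts, and Theorem 1 follows by semilinearity.

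We may always add further sets to a normal form and pass to the cells of their Venn diagram. Thus several normal forms may be assumed to use the same sets $D_i$, and these may be assumed to partition the structure. The truth value of a sentence $\theta$ is the count of $z=0\wedge\theta$, so case distinctions on MSO sentences are available.

*The cases $[\pi]$, $\mathsf{size}$, and pointwise operations.* The formula $\pi$ is an MSO sentence, and $|H|=\sum_i|D_i\cap H|$. Pointwise operations are covered by Lemma 1.

*The case $f\star g$.* As $H_1$ ranges over the subsets of $H$, the numbers $|D_i\cap H_1|$ range independently over $0,\dots,|D_i\cap H|$. So $f\star g$ is the supremum of a product over a Presburger-definable family. The grammar allows this product whenever it allows $f\star g$, and Lemma 1 applies.

*The case $\mathsf S\vec y\colon[x\mapsto\vec y]\star f$.* Rename $\vec y$ apart from $V$. The value is $0$ unless $s(x)\in H$, which is tested by adding the set $\{s(x)\}$. If $s(x)\in H$, the value is that of $f$ on the subheap $H\setminus\{s(x)\}$, with $\vec y$ set to $h(s(x))$. These values are definable, so the sets in a normal form of $f$ over $V\cup\vec y$ are definable over $V$. It remains to subtract $1$ from $|D_i\cap H|$ if $s(x)\in D_i$.

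All other cases use the following claim.

**Claim.** *If an expectation $X$ equals $G(\#\mu_1,\dots,\#\mu_m)$ on the models of a shape $\psi$, then $[\psi]\cdot X$ has a normal form whose function is of the same class as $G$.*

For $U\subseteq V$, let $R_U$ be the set of allocated locations reachable in $h$ from $s(U)$ along a path whose vertices after the first are unnamed. This set is MSO-definable.

Suppose that $(s,h|_H)\models\psi$, and let $U=\{x\in V\mid s(x)\in H\}$. Every unnamed value stored in $h|_H$ lies in $H$, so $R_U\subseteq H$. Every location in $H$ is reachable within $H$ from a named one. Starting at the last named vertex of such a path shows that $H\subseteq R_U$.

Hence $(s,h|_H)\models\psi$ iff, for some $U$, we have $H=R_U$ and $(s,h|_{R_U})\models\psi$. The first condition reads $|R_U\cap H|=|R_U|=|H|$. By translation, the second is an MSO sentence about $(s,h)$, and the counts of $(s,h|_{R_U})$ are counts of $(s,h)$. A case distinction over $U$ proves the claim.

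*The cases $[\psi]$, $\#_\psi\mu$, and $[\varphi(\vec t\,)]$.* The first two are instances of the claim. The functions obtained for measures are Presburger-definable, which gives the third.

*The case $[\psi]\cdot([\psi']\mathbin{-\!\!\star}f)$.* By induction, $f=G(\#\mu_1,\dots,\#\mu_m)$ on all states. Apply composition to the $\mu_l$. Refine the sentences $\theta_j$ so that each determines which variables in $V$ are equal and which are allocated. Call two of these sentences *compatible* if they prescribe the same equalities and no variable is allocated in both.

Let $(s,h)\models\psi\wedge\theta_i$. Let $h'$ be disjoint from $h$ with $(s,h')\models\psi'\wedge\theta_j$. Then $\theta_i$ and $\theta_j$ are compatible. Both states are anchored, so their structures share exactly the named elements. Therefore
$$\#\mu_l(s,h\star h')=\#\mu_l^j(s,h)+\#(\mu_l^i\wedge\text{unnamed})(s,h').$$
Let $P_{ij}$ be the set of vectors of second summands attained on the models of $\psi'\wedge\theta_j$. It is Presburger by semilinearity.

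Conversely, if $\theta_j$ is compatible with $\theta_i$, then every vector in $P_{ij}$ arises from an extension of $(s,h)$. Indeed, a permutation of locations makes a witnessing state agree with $s$ on $V$ and moves its unnamed locations outside $\mathfrak S_V(s,h)$. So on the models of $\psi\wedge\theta_i$ the wand equals
$$\min_{j\text{ compatible with }i}\ \inf_{\vec n\in P_{ij}}G\bigl(\#\mu_1^j+n_1,\dots,\#\mu_m^j+n_m\bigr).$$
Now apply Lemma 1 and the claim.

*The cases $[\psi]\cdot\mathsf{wp}[C](f)$ and $[\psi]\cdot\overline{\mathsf{wp}}[C](f)$.* Here $V$ includes the variables of $C$. Unfold $C$ into a finite tree by distributing sequencing over conditionals and probabilistic choices. Let every statement that overwrites a variable first save its old value in a fresh auxiliary variable.

Start from a model of $\psi$. At all times, every location that has occurred in the state so far is allocated or is held by a variable in $V$ or an auxiliary variable. Up to isomorphism, an allocation thus has finitely many options. It takes an unallocated location held by one of these variables, or an entirely new location.

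A *resolution* $r$ selects one option at each allocation node of the tree, with a new location as the fallback if that option is unavailable. There are finitely many resolutions, and they depend only on $C$ and $V$. Let $E_r(f)$ be the expected final value of $f$ under $r$, with the appropriate value for faults. On the models of $\psi$ we have $\mathsf{wp}[C](f)=\min_rE_r(f)$ and $\overline{\mathsf{wp}}[C](f)=\max_rE_r(f)$.

For fixed $r$, the state at each node arises from the initial one by adding a bounded number of elements and making first-order definable updates. So the outcomes of all guards and fault checks are sentences about the initial state. Once these are fixed, $E_r(f)$ is a fixed rational convex combination of the fault value and of values of $f$ in final states.

By induction, these values of $f$ are functions of counts of the final states. By translation, each such count is a count of the initial state plus a sum of truth values, one for each added element. By Lemma 1, each $E_r(f)$ is therefore a function of counts of the sort of $f$. So are the minimum and maximum over $r$, and the claim applies. ∎

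### B Proof of Lemma 2

Let $\sigma\colon A\to A'$ be a partial isomorphism. Call $x\in\hat M$ *new* if $x\asymp a$ holds for no $a\in A$, and use the same term in $\hat M'$ relative to $A'$. Say that $x'\in\hat M'$ *matches* $x$ if $x'-\sigma a$ and $x-a$ have the same sign for all $a\in A$. An element that matches a new element is new, and one that matches a large element is large.

*Step 1: every $x\notin A$ is matched by some $x'$ with $\chi_{x'}=\chi_x$.*

By saturation it suffices to satisfy finitely many of the order conditions, together with finitely many approximate conditions on the character. Suppose that $a_1<x<a_2$ with $a_1,a_2\in A$. Since $\mathbb R\subseteq A$ and $x\notin A$, the difference $a_2-a_1$ is large. Hence all real shifts of $(\sigma a_1+\sigma a_2)/2$ lie between $\sigma a_1+1$ and $\sigma a_2-1$. By (L3), one of them meets the conditions on the character. If the order conditions bound $x$ on one side only, start from an element at large distance from the bound.

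*Step 2: if $x+A$ contains no new element, then $\sigma$ extends to $A+Kx$.*

We may assume that $x\notin A$. Send $x$ to the element $x'$ from Step 1. The linear extension preserves the order and $\chi$. A positive $v\in(A+Kx)\setminus A$ is large, and $v\asymp a$ for some large $a\in A$. By (L2), $\operatorname{lg}v=\operatorname{lg}a+r$ for a real $r$ determined by the order. So $\operatorname{lg}v\in A$, and $\operatorname{lg}\sigma v=\operatorname{lg}\sigma a+r=\sigma\operatorname{lg}v$. On negative elements $\operatorname{lg}$ vanishes. Note that this step does not change which elements are new.

*Step 3: the chain of logarithms.*

Put $v_0=b$. As long as $v_i+A$ contains a new element, write
$$v_i=a_i+s_ib_i\quad\text{with }a_i\in A,\ s_i\in\{1,-1\},\ b_i>0\text{ new},\qquad\text{and put } v_{i+1}=\operatorname{lg}b_i.$$
Each $b_i$ is large. We have $b_i\preceq v_i$, since otherwise $b_i\asymp a_i$. With (L1) this gives
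$$b_{i+1}\preceq v_{i+1}=\operatorname{lg}b_i\ll b_i.\tag{4}$$

If the chain stops at $v_n$, first extend $\sigma$ to $v_n$ by Step 2, and rename the larger domain $A$. The $b_i$ remain new.

*Step 4: copying the chain.*

Suppose that $v_{i+1}'$ matches $v_{i+1}$. It is then large. By (L4), choose a large $b_i'$ with
$$\operatorname{lg}b_i'=v_{i+1}'\quad\text{and}\quad\chi_{b_i'}=\chi_{b_i},\qquad\text{and put } v_i'=\sigma a_i+s_ib_i'.\tag{5}$$
For large $a\in A$, the difference $\operatorname{lg}b_i-\operatorname{lg}a$ is nonzero by (L2), because $b_i$ is new. The difference $\operatorname{lg}b_i'-\operatorname{lg}\sigma a$ has the same sign. By monotonicity of $\operatorname{lg}$, the element $b_i'$ compares with $\sigma a$ as $b_i$ does with $a$. The same holds trivially if $a$ is not large. Thus $b_i'$ matches $b_i$, and $v_i'$ matches $v_i$.

If the chain stops at $v_n$, start from $v_n'=\sigma v_n$ and work backwards. If the chain is infinite, Step 1 supplies a match for any $v_n$, from which we work backwards in the same way. Every finite part of the matching conditions and of (5) is therefore satisfiable. Each of these conditions is a set of first-order inequalities on representatives, so saturation yields an entire sequence $(b_i')$. In both cases the argument for (4) shows that $b_{i+1}'\ll b_i'$.

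*Step 5: the extension.*

The $b_i$ are new and pairwise inequivalent under $\asymp$. So in a finite sum $x=a+\sum_i\kappa_ib_i$ with $a\in A$ and some $\kappa_i\neq0$, one summand dominates all others with respect to $\ll$. The corresponding summand dominates in $x'=\sigma a+\sum_i\kappa_ib_i'$. Hence $x\mapsto x'$ is a well-defined linear order isomorphism on $A+\sum_iKb_i$ that extends $\sigma$. By (5), it preserves $\chi$ and sends each $v_i$ to $v_i'$.

Let such an $x$ be positive. If $a$ dominates, then (L2) gives $\operatorname{lg}x=\operatorname{lg}a$ and $\operatorname{lg}x'=\operatorname{lg}\sigma a$. If $\kappa_ib_i$ dominates, it gives $\operatorname{lg}x=v_{i+1}+\ln\kappa_i$ and $\operatorname{lg}x'=v_{i+1}'+\ln\kappa_i$. So both spaces are closed under $\operatorname{lg}$, and the extension commutes with it. Its domain has cardinality $\mathfrak c$ and contains $b=v_0$. ∎

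### C Proof of Lemma 4

We may assume that $S\neq\emptyset$. Let $a\in F$. Choose a basis $\alpha_1,\dots,\alpha_r$ of the $K$-span of $a_1,\dots,a_m$, and write $a=L\alpha$ with $L\in K^{m\times r}$. The set $S'=L^{\mathsf T}S$ is again the image of a Presburger set $P$ under a tuple $\vec e$ of tame expressions. It satisfies $\alpha\cdot v\ge1$ for all $v\in S'$.

We claim that there is a constant $\gamma$ with
$$\|v\|_\infty\le\gamma\,(\alpha\cdot v)\qquad\text{for all }v\in S'.\tag{6}$$

This implies the lemma. Given a rational $0<\varepsilon<1$, choose a rational vector $\alpha'$ with $\gamma\|\alpha-\alpha'\|_1\le\varepsilon$. Then $\alpha'\cdot v\ge(1-\varepsilon)\,\alpha\cdot v\ge1-\varepsilon$ on $S'$. The vector $L\alpha'/(1-\varepsilon)$ lies in $K^m$ and tends to $a$ as $\varepsilon\to0$. It is nonnegative for small $\varepsilon$, because the $j$-th row of $L$ vanishes whenever $a_j=0$. So it lies in $F$.

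Suppose that (6) fails for every $\gamma$. In a $\mathfrak c^+$-saturated elementary extension $M$ of the real model, there is then a point $\vec n$ of $P$ such that $v=\vec e^{\,M}(\vec n)$ satisfies
$$1\le\alpha\cdot v\ll\|v\|_\infty.$$
Let $A$ be the least $K$-subspace of $\hat M$ that contains $\mathbb R$ and the $\hat v_j$ and is closed under $\operatorname{lg}$. By (L1), all elements of $A$ are $\preceq\|v\|_\infty$, and all values of $\operatorname{lg}$ on $A$ are $\ll\|v\|_\infty$.

Define a $K$-linear map $\nu\colon A\to\mathbb R$ by letting $\nu(\hat x)$ be the standard part of $x/\|v\|_\infty$. Its kernel contains $\mathbb R$ and all values of $\operatorname{lg}$. Not all $\nu(\hat v_j)$ vanish. So there is a $K$-linear map $\ell\colon\mathbb R\to K$ for which the vector
$$u=\bigl(\ell(\nu(\hat v_j))\bigr)_j\in K^r$$
is nonzero. The $\alpha_j$ are linearly independent over $K$, so $\alpha\cdot u\neq0$. Changing the sign of $\ell$ if necessary, we have $\alpha\cdot u<0$.

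By (L4), there is a large $N$ with $\chi_N=0$ whose logarithm is the mean of the logarithms of $\alpha\cdot v$ and $\|v\|_\infty$. Thus $\alpha\cdot v\ll N\ll\|v\|_\infty$. For $x\in A$ put
$$\sigma(x)=x+\ell(\nu(x))\,N.$$
This map is $K$-linear and fixes the kernel of $\nu$. It changes any other $x$ by an amount $\ll x$, which by (L2) affects neither the sign nor the logarithm of $x$. It preserves $\chi$, because $\chi_N=0$. Hence $\sigma$ is a partial isomorphism from $\hat M$ to itself.

Extend $\sigma$ to $\vec n$ by Lemma 2. By Lemma 3 and its proof, $\sigma\vec n$ is a point of $P$, and $v'=\vec e^{\,M}(\sigma\vec n)$ equals $v+Nu$ up to infinitesimals. Since $\alpha\cdot u<0$ and $\alpha\cdot v\ll N$, we obtain $\alpha\cdot v'<0$. But $M$ is an elementary extension of the real model, so $\alpha\cdot v'\ge1$. This contradiction proves (6). ∎
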